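# Degree Certificates Modulo Primes Are Complete for Robustly Satisfiable Systems of Equations on a Box

Claude

*Autonomous unpublished manuscript*

**Abstract.** The topological degree test proves that a system of real equations has a solution, but it applies only to square systems. Lipparini and Ratschan make an under-constrained system square by instantiating variables, and show that this misses some robust solutions. We introduce a certificate that evaluates the given function at several points at once. Its checker still needs only linear arithmetic, interval arithmetic, and one degree computation.

We prove that, if the degree may be taken modulo a prime, a system of continuous equations on a box has such a certificate exactly when it is robustly satisfiable. In the presence of inequalities, this remains true if the number of equations is one or even. For the other numbers, a known undecidability theorem rules out completeness in general.

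For bounded systems with at least two equations, we determine exactly which ones have a certificate over each prime field. We show that no continuous reduction to a square system that treats the function as uninterpreted certifies more. In particular, the integer degree is incomplete, and no prime can be left out. Finally, we refute the conjecture of Lipparini and Ratschan that instantiating variables is as strong as adding linear equations.

## 1 Introduction

A solution of a system of equations involving functions such as exp and sin can usually not be written down and checked by substitution. A solver that reports satisfiability therefore needs some other form of evidence. Lipparini and Ratschan [10] proposed a certificate based on the topological degree. It fixes some variables so that the system becomes square, and gives a box on which the degree is non-zero.

The natural benchmark for such a certificate is *robust satisfiability*, that is, satisfiability that survives all small continuous perturbations. The certificate of [10] falls short of it: the Hopf map $\mathbb R^4\to\mathbb R^3$ has a robust zero that no instantiation detects. Algorithms that reach further rely on computational homotopy theory [5, 19], which is much heavier than a degree computation. This raises the question of whether the degree test itself is too weak, or only the way in which systems are made square.

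In this paper, we

- introduce a certificate that applies the degree test, over the integers or modulo a prime, to several copies of the given function,
- prove that it is complete for robustly satisfiable systems of equations on a box, and also for systems with inequalities if the number $n$ of equations is one or even, or if there are at most $2n-3$ variables (Theorem 1),
- characterize, for $n\ge2$, the bounded systems that have a certificate over a given prime field, and show that the more general square reformulations of Definition 3 certify nothing further (Theorem 2),
- show that every prime is needed, and that the restriction on $n$ cannot be removed (Theorem 3), and
- give a polynomial counterexample to the conjecture of [10] on variable instantiation and equation adding (Theorem 4).

Homotopy theory is used in proving which systems have certificates. The checker and its correctness argument use none beyond the degree. We give no bound on the size of certificates, and our completeness results concern conjunctions only.

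**Content.** Section 2 collects the background. Section 3 defines the certificate, and Section 4 shows how to construct one. Section 5 states and proves the theorems. Section 6 reviews related work, and Section 7 concludes.

## 2 Preliminaries

*Notation.* We write $|\cdot|$ for the maximum norm. Boxes, polyhedra, triangulations and piecewise linear (PL) maps have rational data, and polyhedra are compact. A *semilinear* set is a Boolean combination of rational half-spaces. The symbol $\Bbbk$ denotes $\mathbb Q$ or a field $\mathbb F_p$ with $p$ prime.

**Systems.** A *bounded system* is a formula $F=0\wedge G\le0$, where $B\subseteq\mathbb R^m$ is a closed box and $F:B\to\mathbb R^n$, $G:B\to\mathbb R^l$ are continuous. We assume $n\ge1$ and allow $l=0$. Inequalities are read componentwise. We put $S=\mathbb R^n\setminus\{0\}$, which is homotopy equivalent to the sphere $S^{n-1}$.

**Robustness.** A system is *robustly satisfiable* if, for some $\varepsilon>0$, every continuous pair $(F',G')$ within uniform distance $\varepsilon$ of $(F,G)$ gives a satisfiable system. A zero $x$ of $F$ is a *robust solution* if, for each neighborhood of $x$, every $F'$ close enough to $F$ has a zero in that neighborhood.

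Following [10], a $C^1$ function belongs to

- $\mathcal F_{Rob}$ if it has a robust solution,
- $\mathcal F_{RobI}$ if it has one after some $m-n$ variables are fixed to dyadic values, and
- $\mathcal F_{RobLEq}$ if it has one after some $m-n$ linear equations are added.

**Topological degree.** Let $R$ be $\mathbb Z$ or $\Bbbk$. Let $D$ be an $e$-dimensional chain with coefficients in $R$ in a finite simplicial complex $W$. If a continuous map $\Psi:W\to\mathbb R^e$ has no zero on the support $|\partial D|$ of the boundary, we put
$$\deg(\Psi,D,0)=\Psi_*[D]\in H_e(\mathbb R^e,\mathbb R^e\setminus\{0\};R)=R .$$
For $R=\mathbb Z$ and $D$ a box, this is the usual degree. A non-zero degree implies that $\Psi$ has a zero, and the degree is invariant under small perturbations. Over $\mathbb F_p$, faces whose multiplicity is divisible by $p$ do not belong to $|\partial D|$.

**Interval arithmetic.** A function is *interval computable* if its range on small boxes can be enclosed with arbitrary precision [8]. This covers all terms built from rational constants, $+$, $\times$, exp and sin. For such a $\Psi$, the degree is computable whenever it is defined. One replaces $\Psi$ by a close PL approximation, and adds up the signed coefficients of the simplices that cover a generic value near $0$.

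**Cochain algebras.** By an *algebra* we mean a possibly unbounded $E_\infty$-algebra over $\Bbbk$. Limits and colimits of algebras, complexes and spaces are homotopy limits and colimits. The singular cochains $C^*(Z)=C^*(Z;\Bbbk)$ of a space $Z$ form an algebra. An algebra is zero iff $1=0$ in its cohomology. Hence an algebra that receives a map from the zero algebra is zero.

**(F1)** The initial algebra is $\Bbbk$, and the coproduct is $\otimes$. Limits, and realizations of simplicial objects, are computed on the underlying complexes [12, §3.2]. The functor $C^*$ turns colimits of spaces into limits. By the Künneth theorem, it turns finite products of spaces of finite homotopy type into coproducts.

For a polyhedron $X$, let $X\odot\mathcal A$ be the colimit of the constant diagram $\mathcal A$ over $X$. Maps $X\odot\mathcal A\to\mathcal B$ correspond to maps $\mathcal A\to C^*(X)\otimes\mathcal B$.

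**Finite approximations of spaces.** A space is *$\pi$-finite* if it has finitely many components, each with finitely many non-zero homotopy groups, all of them finite. It is *$p$-finite* if these groups are $p$-groups. The empty space is allowed. We use three known results.

**(F2)** Finite limits of $p$-finite spaces are $p$-finite, and $C^*(-;\mathbb F_p)$ turns them into colimits of algebras. This is the Eilenberg–Moore theorem in the form of [3] and [11, §1.1].

**(F3)** For $n\ge2$, the $p$-completion $S\to\hat S_p$ is an isomorphism on $\mathbb F_p$-homology. There is a cofiltered system of maps from $S$ to $p$-finite spaces $P$ such that $[X,\hat S_p]=\varprojlim\,[X,P]$ for every polyhedron $X$. The map $[X,S]\to\prod_p[X,\hat S_p]$ is injective [18]. Here brackets denote sets of homotopy classes.

**(F4)** For $k\ge1$, every map from $K(\mathbb Z,k)$ to a $\pi$-finite space factors up to homotopy through $K(\mathbb Z/a,k)$ for some $a\ge1$. That is, these spaces form the profinite completion of $K(\mathbb Z,k)$ [2, §6].

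## 3 Goal

We want a certificate whose correctness is as evident as that of the degree test, but which is not tied to a single point of evaluation.

**Definition 1.** A *table* is a list $(x_1,y_1),\dots,(x_r,y_r)$ of elements of $B\times\mathbb R^n$. It is *conclusive* if $y_i=0$ for some $i$, or if $x_i=x_j$ and $y_i\neq y_j$ for some $i,j$.

No function agrees with a table of the second kind. So if $F(x_i)=y_i$ for all entries of a conclusive table, then some $x_i$ is a zero of $F$. A certificate is a family of conclusive tables, together with a degree argument showing that $F$ agrees with one of them.

**Definition 2.** A *certificate over $R$* for a bounded system consists of a number $r$, a finite simplicial complex $W$, an $rn$-chain $D$ in $W$ with coefficients in $R$, and PL maps $\xi_1,\dots,\xi_r:W\to B$ and $\eta_1,\dots,\eta_r:W\to\mathbb R^n$, such that

- **(C1)** $G(\xi_i(w))<0$ for all $i$ and all $w\in W$,
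- **(C2)** the table $(\xi_i(w),\eta_i(w))_{i\le r}$ is conclusive for all $w\in W$, and
- **(C3)** the map $\Psi(w)=\big(F(\xi_i(w))-\eta_i(w)\big)_{i\le r}$ has no zero on $|\partial D|$, and $\deg(\Psi,D,0)\ne0$.

**Property 1.** A system that has a certificate is robustly satisfiable.

*Proof.* By (C3), $\Psi$ has a zero $w$. By (C2) and (C1), some $\xi_i(w)$ solves the system. Conditions (C1) and (C3) survive small perturbations of $F$ and $G$, and (C2) does not mention these functions. ∎

Condition (C2) is a sentence of linear real arithmetic. For interval computable functions, (C1) and (C3) are verified by interval arithmetic on a sufficiently fine subdivision, which can be supplied with the certificate. By clearing denominators, a certificate over $\mathbb Q$ exists iff one over $\mathbb Z$ does.

The certificate of [10] for a conjunction is the case where $r=1$, $R=\mathbb Z$, $\eta_1=0$, and $\xi_1$ inserts the instantiated values. The one difference is that (C1) is strict, which we require in order to obtain robustness.

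**Example 1.** On $B=[-1,1]^4$ consider the Hopf map
$$F(x)=\big(x_1^2+x_2^2-x_3^2-x_4^2,\ \ 2(x_1x_4+x_2x_3),\ \ 2(x_2x_4-x_1x_3)\big),$$
which separates $\mathcal F_{Rob}$ from $\mathcal F_{RobI}$ in [10]. It has a certificate over $\mathbb Z$ with $r=2$.

Let $v=(1,0,0,1)$, and let $D$ be the fundamental chain of the six-dimensional PL ball
$$W=[-\tfrac12,\tfrac12]^4\times\{(a,b,t)\in[0,\tfrac12]^3: abt=0\}.$$
The tables are
$$\big(x,\,(a,0,0)\big),\qquad \big(x+tv,\,(-b,0,0)\big).$$
They are conclusive, since $a,b>0$ forces $t=0$.

At a zero of $\Psi$ we therefore have $x=0$ or $x+tv=0$. As $F(\pm tv)=(0,2t^2,0)$, the only zero of $\Psi$ is the origin, which is an interior point of $W$.

To find the degree, solve $\Psi=(\delta,0,0,-2\delta,0,0)$ for small $\delta>0$. Since $F_2+iF_3=2(x_1+ix_2)(x_4-ix_3)$, we get $x=(-t,0,0,0)$ and $t^2=a+\delta=b+2\delta$. The only solution has $b=0$, $a=\delta$ and $t=\sqrt{2\delta}$. There, the differential of $\Psi$ is
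$$2t\,\big(-dx_1-\tfrac{da}{2t},\ -dx_4,\ dx_3,\ -dx_4-dt,\ dx_1+dt,\ dx_2\big),$$
which is non-singular. Hence the degree is $\pm1$.

To compare certificates with other ways of making a system square, we use a more liberal notion.

**Definition 3.** A *square reformulation over $R$* consists of an $e$-chain $D$ over $R$ in a finite simplicial complex $W$, PL maps $\xi_1,\dots,\xi_r:W\to B$ satisfying (C1), and a continuous map $\Phi:W\times(\mathbb R^n)^r\to\mathbb R^e$. We require that the table $(\xi_i(w),y_i)_{i\le r}$ is conclusive whenever $\Phi(w,y)=0$, and that
$$\Phi_F(w)=\Phi\big(w,F(\xi_1(w)),\dots,F(\xi_r(w))\big)$$
has no zero on $|\partial D|$. The *degree* of the reformulation is $\deg(\Phi_F,D,0)$.

This covers instantiation, adding linear or non-linear equations, and adding auxiliary variables such as Lagrange multipliers. It treats $F$ as uninterpreted: the step from $\Phi_F=0$ to a zero of $F$ uses only that $F$ is a function. A certificate is a reformulation of non-zero degree with $\Phi(w,y)=y-\eta(w)$.

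## 4 Method

We attach an algebra to the problem of removing the zeros of $F$. If this algebra vanishes, Alexander duality turns its vanishing into a certificate.

**Definition 4.** A *frame* of a bounded system is a pair of polyhedra $A\subseteq X\subseteq B$ such that $G<0$ on $X$ and $F\ne0$ on $A$. Its *algebra* is the pushout
$$\Lambda_\Bbbk(X,A)=\big(X\odot C^*(S)\big)\otimes_{A\odot C^*(S)}\Bbbk ,$$
where the map $A\odot C^*(S)\to\Bbbk$ corresponds to $F^*:C^*(S)\to C^*(A)$.

We write $\Lambda$ when the frame and the field are clear. By definition, a map $\Lambda\to\mathcal B$ is the same as

$$\text{a lift of }\ F^*\otimes1:\ C^*(S)\to C^*(A)\otimes\mathcal B\ \text{ to }\ C^*(X)\otimes\mathcal B. \tag{1}$$

This is an algebraic version of extending $F|_A:A\to S$ to $X$.

An *enclosure* for a frame consists of a triangulation of $X$ with $A$ as a subcomplex, and a bounded open box $J_\sigma\supseteq F(\sigma)$ for each closed simplex $\sigma$. We require that $J_\tau\subseteq J_\sigma$ for $\tau\subseteq\sigma$, and that $0\notin J_\sigma$ iff $\sigma\subseteq A$. Put $Y_\sigma=J_\sigma\setminus\{0\}$. This set is convex for $\sigma\subseteq A$. For all other $\sigma$, its inclusion into $S$ is a homotopy equivalence.

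Every frame has an enclosure. Triangulate so finely that each simplex of $A$ has a box that misses $0$, and use one large box for all other simplices. Then replace each box by the intersection of the boxes of all simplices containing the given one. In the same way, given only $X$ and $\varepsilon>0$, we obtain an enclosure with boxes of diameter less than $\varepsilon$. In that case we let $A$ be the union of the simplices whose box misses $0$.

**Lemma 1.** For every enclosure, $\Lambda\simeq\operatorname{colim}_\sigma C^*(Y_\sigma)$.

*Proof.* The inclusions $Y_\sigma\subseteq S$ give a map of diagrams $C^*(S)\to C^*(Y_\sigma)$, which is an equivalence for $\sigma\not\subseteq A$. Restrict both diagrams to the simplices of $A$, and extend them to the remaining simplices by $\Bbbk$. Since $A$ is a subcomplex, this is the left Kan extension. The two extended diagrams and the two original ones form a pushout square, as one checks at each simplex.

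Taking colimits gives
$$\operatorname{colim}_\sigma C^*(Y_\sigma)\simeq\big(X\odot C^*(S)\big)\otimes_{A\odot C^*(S)}\operatorname{colim}_{\sigma\subseteq A}C^*(Y_\sigma).$$
For $\sigma\subseteq A$, the maps $F:\sigma\to Y_\sigma$ are natural equivalences of contractible spaces over $S$. So the last factor is $\Bbbk$, and the map into it corresponds to $F^*$. ∎

For the duality, fix a singular cocycle $\lambda$ representing the generator of $H^N(\mathbb R^N,\mathbb R^N\setminus\{0\};\Bbbk)$. For singular chains $c,d$ in $\mathbb R^N$, let $\langle c,d\rangle$ be the value of $\lambda$ on the image of $c\times d$ under $(y',y)\mapsto y'-y$. This value is zero if $c$ and $d$ have disjoint supports.

**Lemma 2.** For bounded semilinear sets $E\subseteq\bar E\subseteq\mathbb R^N$, this pairing induces a quasi-isomorphism
$$C_{N-*}(\mathbb R^N\setminus E,\ \mathbb R^N\setminus\bar E)\to C^*(\bar E,E).$$
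(The bar does not denote closure.)

*Proof.* For compact polyhedra this is Alexander duality [17, §6.2]. In general, triangulate $\mathbb R^N$ so that both sets are unions of open simplices. For any such union $Z$, let $Z^\flat$ be the full subcomplex of the barycentric subdivision spanned by the barycenters in $Z$.

Shrinking the other barycentric coordinates linearly to zero shows that $Z^\flat$ is a deformation retract of $Z$. Likewise, $(\mathbb R^N\setminus Z)^\flat$ is a deformation retract of both $\mathbb R^N\setminus Z$ and $\mathbb R^N\setminus Z^\flat$. The pairing is compatible with these inclusions, so the claim reduces to the compact pair $(\bar E^\flat,E^\flat)$. ∎

**Lemma 3.** If $\Lambda_\Bbbk(X,A)=0$ for some frame, then the system has a certificate over $\Bbbk$.

*Proof.* Fix an enclosure.

*Step 1: evaluation points.* Let $q\ge0$, to be chosen in Step 2. Let $\Gamma$ be the set of weakly increasing sequences $\gamma(0)\subseteq\dots\subseteq\gamma(q)$ of simplices. Put $r=\#\Gamma$ and $N=rn$. For $w$ in the standard simplex $\Delta^q$, define
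$$\xi_\gamma(w)=\sum_{j=0}^q w_j\cdot\operatorname{barycenter}(\gamma(j))\in X,\qquad s(w)=\big(F(\xi_\gamma(w))\big)_{\gamma\in\Gamma}\in\mathbb R^N .$$

For non-empty $I\subseteq\{0,\dots,q\}$, let $\Delta_I$ be the corresponding face of $\Delta^q$. Let $\bar E_I\subseteq\mathbb R^N$ consist of the families $(y_\gamma)$ such that $y_\gamma$ depends only on $\gamma|_I$ and lies in $J_{\gamma(\max I)}$. Let $E_I\subseteq\bar E_I$ be the subset where all $y_\gamma\ne0$. Both sets grow with $I$, and $\bar E_I$ is convex.

For $w\in\Delta_I$, the point $\xi_\gamma(w)$ depends only on $\gamma|_I$ and lies in $\gamma(\max I)$. Hence
$$s(\Delta_I)\subseteq\bar E_I. \tag{2}$$

*Step 2: choice of $q$.* Consider a diagram of complexes $M_I$, with maps $M_I\to M_{I'}$ for $I'\subseteq I$. Its colimit is computed by the total complex
$$T(M)=\bigoplus_I\Delta_I\otimes M_I .$$
The differential is that of a tensor product with the simplicial chains of $\Delta^q$, where passing to a face $\Delta_{I'}$ applies the map $M_I\to M_{I'}$. The functor $T$ is exact and preserves quasi-isomorphisms.

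Every weakly increasing sequence indexed by $I$ extends to one indexed by $\{0,\dots,q\}$. So $E_I$ is a copy of $E^{\#I-1}$, where
$$E^j=\prod_{\sigma_0\subseteq\dots\subseteq\sigma_j}Y_{\sigma_j}$$
is the cosimplicial replacement of the diagram $Y$. The inclusions among the $E_I$ are the coface maps.

By (F1), $C^*(E^\bullet)$ is the simplicial replacement of the diagram of algebras $C^*(Y_\sigma)$. Its realization is the colimit of that diagram, which is $\Lambda=0$ by Lemma 1. Again by (F1), the realization may be formed in complexes. There it is the colimit over $q$ of the complexes $T(C^*(E_I))$, by [12, Lemma 1.2.4.17].

We may therefore fix $q$ so large that $\mathbf 1=\Delta_{\{0\}}\otimes1$ is a coboundary in $T(C^*(E_I))$.

*Step 3: a chain of non-zero degree.* By (2), evaluating $\Delta_I\otimes c$ to $c(s|_{\Delta_I})$, with the usual Koszul signs, defines a chain map
$$\mathrm{ev}:T(C^*(\bar E_I))\to\Bbbk,\qquad \mathrm{ev}(\mathbf 1)=1 .$$
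By Step 2 and the long exact sequence, the class of $\mathbf 1$ comes from a class $\omega$ of degree zero in $T(C^*(\bar E_I,E_I))$. Thus $\mathrm{ev}(\omega)=1$.

Put $U_I=\mathbb R^N\setminus E_I$ and $V_I=\mathbb R^N\setminus\bar E_I$. The maps of Lemma 2 are natural in $I$. Hence $\omega$ comes from a cycle $\sum_I\Delta_I\otimes d_I$ of $T(C_*(U_I,V_I))$, with $\dim d_I=N-\dim\Delta_I$. This means that the $N$-chain $D_0=\sum_I\Delta_I\times d_I$ is a relative cycle of the pair
$$U=\bigcup_I\Delta_I\times U_I,\qquad V=\bigcup_I\Delta_I\times V_I .$$

By (2), the map $\Psi(w,y)=s(w)-y$ has no zero on $V$. By the definition of the pairing,
$$\lambda(\Psi_*D_0)=\sum_I\langle s|_{\Delta_I},d_I\rangle=\pm\,\mathrm{ev}(\omega)\neq0 .$$
The sets $U$ and $V$ are semilinear. Passing to $(U^\flat,V^\flat)$ as in Lemma 2, we may take $D_0$ to be a simplicial chain with rational vertices.

*Step 4: removing the enclosure.* Let $O$ be the set of all $(w,y)$ such that $w\in\Delta_I$ and $y_\gamma\notin J_{\gamma(\max I)}$ for some $I$ and $\gamma$. This is a closed subset of $V$, so it is disjoint from the closed set $\Psi^{-1}(0)$.

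Subdivide $D_0$ until no simplex meets both sets, and delete the simplices that meet $O$. Call the result $D$ and its support $W$. The deleted simplices contain no zero of $\Psi$, so (C3) holds with $\eta_\gamma(w,y)=y_\gamma$. Condition (C1) holds because each $\xi_\gamma$ maps into $X$.

For (C2), let $(w,y)\in W$, and choose $I$ with $w\in\Delta_I$ and $y\notin E_I$. Since $(w,y)\notin O$, there are two possibilities. Either some $y_\gamma$ is zero, or $y_\gamma\neq y_{\gamma'}$ for two sequences with $\gamma|_I=\gamma'|_I$. In the second case $\xi_\gamma(w)=\xi_{\gamma'}(w)$. So the table is conclusive. ∎

## 5 Theoretical Characterization

The first theorem says that certificates modulo primes capture robust satisfiability.

**Theorem 1.** Consider a bounded system with $n$ equations in $m$ variables. Assume that

- there are no inequalities, or
- $n=1$ or $n$ is even, or
- $m\le2n-3$.

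Then the system is robustly satisfiable iff it has a certificate over $\mathbb F_p$ for some prime $p$.

The second theorem describes what each coefficient field can certify. It needs none of the three assumptions above. For a frame, let $X\cup_FS$ be the space obtained by attaching $X$ to $S$ along $F|_A$. Let $\iota$ be a generator of $H^{n-1}(S)$.

**Theorem 2.** For a bounded system with $n\ge2$, the following are equivalent.

1. The system has a certificate over $\Bbbk$.
2. The system has a square reformulation over $\Bbbk$ of non-zero degree.
3. The system has a frame $(X,A)$ with the following property.
   - For $\Bbbk=\mathbb F_p$: the map $A\xrightarrow{F}S\to\hat S_p$ has no continuous extension to $X$.
   - For $\Bbbk=\mathbb Q$: there is no $u\in\bigoplus_{j\equiv n-1\ (\mathrm{mod}\ 2)}H^j(X\cup_FS;\mathbb C)$ with $u|_S=\iota$ and $u\smile u=0$.

So the ordinary degree succeeds exactly when, for some frame, a finite system of linear and quadratic equations has no complex solution. For the Hopf map with the frame $(B,\partial B)$, the space $X\cup_FS$ is homotopy equivalent to $\mathbb{CP}^2$. There the generator has non-zero square, which explains Example 1.

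The third theorem shows that Theorem 1 cannot be improved in two directions.

**Theorem 3.**

(a) For every prime $p$, some system of polynomial equations on a box has a certificate over $\mathbb F_p$, but no square reformulation of non-zero degree over $\mathbb Z$ or over $\mathbb F_{p'}$ for any prime $p'\ne p$.

(b) For every odd $n\ge3$, some robustly satisfiable bounded PL system with $n$ equations and some inequalities has no certificate. The same holds for every semi-decidable notion of certificate that implies robust satisfiability.

Finally, Lipparini and Ratschan proved $\mathcal F_{RobI}\subseteq\mathcal F_{RobLEq}$ and conjectured equality.

**Theorem 4.** There is a system of two cubic equations in three variables that lies in $\mathcal F_{RobLEq}$ but not in $\mathcal F_{RobI}$.

Sections 5.1 and 5.2 prove Theorem 2, and Section 5.3 proves Theorem 1. Sections 5.4 and 5.5 prove Theorems 3 and 4. Section 5.6 states the consequence for certificate search.

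### 5.1 Square reformulations

**Lemma 4.** If a system has a square reformulation over $\Bbbk$ of non-zero degree, then $\Lambda_\Bbbk(X,A)=0$ for some frame.

*Proof.* Put $W_0=|\partial D|$ and $X=\bigcup_i\xi_i(W)$. By compactness, there is $\varepsilon>0$ such that $\Phi(w,y)\ne0$ whenever $w\in W_0$ and $|y_i-F(\xi_i(w))|\le\varepsilon$ for all $i$. Choose a frame $(X,A)$ with an enclosure whose boxes have diameter less than $\varepsilon$. We assume $\Lambda\ne0$ and show that the degree is zero.

Subdivide $W$ so that each $\xi_i$ maps each simplex $\tau$ affinely into a simplex of $X$, and so that all sets $\{\xi_i=\xi_j\}$ are subcomplexes. Let $\kappa_i(\tau)$ be the smallest simplex containing $\xi_i(\tau)$. Define
$$E_\tau=\{y\in(\mathbb R^n)^r:\ y_i\in Y_{\kappa_i(\tau)}\text{ for all }i,\ \text{ and }y_i=y_j\text{ whenever }\xi_i|_\tau=\xi_j|_\tau\}.$$
These sets grow with $\tau$.

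Let $\mathcal T=\bigcup_\tau\operatorname{int}(\tau)\times E_\tau$, with projection $\rho:\mathcal T\to W$. The tables described by points of $\mathcal T$ are not conclusive, so $\Phi$ has no zero on $\mathcal T$.

We claim that
$$\rho^*:H^*(W,W_0)\to H^*(\mathcal T,\rho^{-1}W_0)$$
is injective.

First, the projection $\rho^{-1}(\tau)\to E_\tau$ is natural in $\tau$. It is a homotopy equivalence, as one sees by moving $w$ linearly to the barycenter of $\tau$.

Second, $E_\tau$ is a product with one factor $Y_{\kappa_i(\tau)}$ for each distinct map $\xi_i|_\tau$. By (F1), $\operatorname{colim}_\tau C^*(E_\tau)$ is therefore the colimit of the algebras $C^*(Y_{\kappa_i(\tau)})$ over the poset of pairs $(\tau,\xi_i|_\tau)$, ordered by restriction. The assignment $(\tau,\xi_i|_\tau)\mapsto\kappa_i(\tau)$ is monotone. So by Lemma 1 this colimit maps to $\Lambda$, which gives coherent maps $C^*(E_\tau)\to\Lambda$.

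Together these yield
$$C^*(W)\xrightarrow{\rho^*}C^*(\mathcal T)\to\lim_\tau C^*(\rho^{-1}\tau)\simeq\lim_\tau C^*(E_\tau)\to\lim_\tau\Lambda\simeq C^*(W)\otimes\Lambda ,$$
compatibly with restriction to $W_0$. The composite is $c\mapsto c\otimes1$, because $C^*(W)\simeq\lim_\tau C^*(\tau)$ and each $C^*(\tau)$ is initial. As $\Bbbk$ is a field and $\Lambda\ne0$, the composite is injective on relative cohomology. The claim follows.

Now move each $y_i$ linearly to $F(\xi_i(w))$. This is a homotopy on $\mathcal T$ from $\Phi$ to $\Phi_F\circ\rho$. By the choice of $\varepsilon$, it has no zero on $\rho^{-1}W_0$. Since $\Phi$ has no zero on $\mathcal T$ at all, $\rho^*\Phi_F^*$ sends the generator of $H^e(\mathbb R^e,\mathbb R^e\setminus\{0\})$ to zero. By the claim, so does $\Phi_F^*$. Hence $\deg(\Phi_F,D,0)=0$. ∎

### 5.2 Vanishing of the algebra of a frame

**Lemma 5.** Let $(X,A)$ be a frame and let $\theta:S\to Z$ be continuous.

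(a) If $\theta$ is an isomorphism on $\Bbbk$-homology and $\theta\circ F|_A$ extends to $X$, then $\Lambda_\Bbbk\ne0$.

(b) If $Z$ is $p$-finite and $\theta\circ F|_A$ does not extend to $X$, then $\Lambda_{\mathbb F_p}=0$.

(c) For $n\ge2$, we have $\Lambda_{\mathbb F_p}=0$ iff $A\to S\to\hat S_p$ does not extend to $X$.

*Proof.* (a) The extension gives a map $C^*(S)\simeq C^*(Z)\to C^*(X)$ that lifts $F^*$. By (1), there is a map $\Lambda\to\Bbbk$.

(b) By (F2), $X\odot C^*(Z)$ is the cochain algebra of the mapping space $Z^X$, and likewise for $A$. By (F2) again,
$$\big(X\odot C^*(Z)\big)\otimes_{A\odot C^*(Z)}\mathbb F_p$$
is the cochain algebra of the fiber of the fibration $Z^X\to Z^A$ over $\theta\circ F|_A$. This fiber is empty, so the algebra is zero. It maps to $\Lambda$ via $\theta^*$.

(c) If the map extends, apply (a). Conversely, let $\Lambda\ne0$. By (b), for each $P$ in the system of (F3), the set of classes in $[X,P]$ that restrict to the class of $A\to S\to P$ is non-empty. These sets are finite, so their inverse limit is non-empty. By (F3) and the homotopy extension property, $A\to\hat S_p$ extends to $X$. ∎

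**Lemma 6.** For $n\ge2$, we have $\Lambda_{\mathbb Q}(X,A)\ne0$ iff there is a class $u$ as in Theorem 2.

*Proof.* Put $k=n-1$ and $X'=X\cup_FS$. Then $C^*(X')$ is the pullback of $C^*(X)\to C^*(A)\leftarrow C^*(S)$. By (1), a map $\Lambda\to\mathcal B$ exists iff there is a map
$$\varphi:C^*(S)\to C^*(X')\otimes\mathcal B$$
whose restriction to $C^*(S)\otimes\mathcal B$ is homotopic to $c\mapsto c\otimes1$.

Suppose $\Lambda\ne0$, and take $\mathcal B=\Lambda$. The class $\varphi(\iota)\in H^*(X')\otimes H^*(\Lambda)$ has total degree $k$, has square zero, and restricts to $\iota\otimes1$. The ideal of $H^*(\Lambda)$ generated by the elements of odd degree is nil. So the quotient by this ideal is a non-zero commutative $\mathbb Q$-algebra. In it, the coefficients of $\varphi(\iota)$ generate a non-zero finitely generated subalgebra, which maps to $\mathbb C$ by the Nullstellensatz. The image of $\varphi(\iota)$ is the required $u$.

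Conversely, let $u=\sum_ju_j$ be given. Take $\mathcal B=\mathbb C[t,t^{-1}]$, with $t$ of degree $2$ and zero differential. The class $\tilde u=\sum_ju_j\,t^{(k-j)/2}$ has degree $k$ and square zero.

Over $\mathbb Q$, the algebra $C^*(S)$ is free on $\iota$ if $k$ is odd. If $k$ is even, it arises from the free algebra by adjoining a generator of degree $2k-1$ that kills $\iota^2$. In both cases there is a map $\varphi$ with $\varphi(\iota)=\tilde u$.

The restriction of $\varphi$ sends $\iota$ to $\iota\otimes1$. For odd $k$, this determines it up to homotopy. For even $k$, the remaining choice is governed by $H^{2k-1}(C^*(S)\otimes\mathcal B)$, which vanishes for parity reasons. So $\Lambda$ maps to $\mathcal B\ne0$. ∎

*Proof of Theorem 2.* Condition 1 implies condition 2 by definition. By Lemmas 4 and 3, both are equivalent to the existence of a frame with $\Lambda_\Bbbk=0$. By Lemmas 5(c) and 6, this is condition 3. ∎

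### 5.3 From robustness to a prime

The next lemma is a variant of the extension criterion of Franek and Krčál [5].

**Lemma 7.** A robustly satisfiable bounded system has a frame $(X,A)$ such that $F|_A:A\to S$ does not extend to $X$. If there are no inequalities, we can take $X=B$.

*Proof.* Choose $\varepsilon>0$ so that all perturbations by at most $2\varepsilon$ are satisfiable. Triangulate $B$ so that $F$ and $G$ vary by less than $\varepsilon$ on each simplex. Let $X$ be the union of the simplices on which $G<0$. Let $A$ be the union of the simplices of $X$ on which $F$ has no zero. On the other simplices of $X$ we have $|F|<\varepsilon$.

Suppose that $H:X\to S$ extends $F|_A$. Put $F'=F$ on $A$, and $F'=\min(1,\varepsilon/|H|)\,H$ on the other simplices of $X$. The two definitions agree where both apply. The map $F'$ has no zero, and $|F'-F|\le2\varepsilon$. By Tietze's theorem, it extends to $B$ with the same bound.

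Every point with $G+\varepsilon\le0$ lies in $X$. So $F'=0\wedge G+\varepsilon\le0$ is unsatisfiable, a contradiction. ∎

**Lemma 8.** Let $A\subseteq X$ be polyhedra with $\dim X\le m$, and let $f:A\to S$ have no extension to $X$. Assume that $X$ is contractible, or $n=1$, or $n$ is even, or $m\le2n-3$. Then there are a prime $p$, a $p$-finite space $P$ and a map $\theta:S\to P$ such that $\theta\circ f$ has no extension to $X$.

*Proof.* For $n=1$, the space $S$ is itself $p$-finite. So let $k=n-1\ge1$.

Suppose first that $X$ is contractible. The map $f$ is not null-homotopic, since otherwise it would extend. By (F3), some $\theta\circ f$ with a $p$-finite target is not null-homotopic either. It therefore does not extend to $X$.

In the remaining cases, $\pi_j(S^k)$ is finite for $k<j<m$ by Serre's theorem [16]. Let $Z$ be the Postnikov section of $S$ that keeps the homotopy groups up to degree $\max(k,m-1)$. As $\dim X\le m$, the map $A\to Z$ does not extend to $X$.

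The fibration $Z\to K(\mathbb Z,k)$ has a $\pi$-finite fiber $Z_0$. It is classified by a map to $B\operatorname{Aut}(Z_0)$, which is also $\pi$-finite. By (F4), it is the pullback of a fibration $P_1\to K(\mathbb Z/a,k)$ for some $a$.

For $b\ge1$, let $P_b$ be the pullback of this fibration to $K(\mathbb Z/ab,k)$. We have maps $Z\to P_b\to P_1$. The space $P_b$ is $\pi$-finite. It is simply connected if $k\ge2$, and it is $K(\mathbb Z/ab,1)$ if $k=1$. Hence it is a finite product of $p$-finite spaces for various primes $p$.

Assume that the conclusion fails. Then, for every $b$, the map $A\to P_b$ has an extension $g_b:X\to P_b$. Lifting the induced map $X\to K(\mathbb Z/ab,k)$ to $K(\mathbb Z,k)$, relative to the given lift on $A$, meets a single obstruction
$$o_b\in H^{k+1}(X,A;\mathbb Z).$$
By naturality, the obstruction for the further composite $X\to K(\mathbb Z/a,k)$ is $b\,o_b$. The obstruction for the composite to a point is $ab\,o_b$, so this class does not depend on $b$.

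An element of a finitely generated abelian group that is divisible by every $b$ is zero. Thus $ab\,o_b=0$, and every $o_b$ is a torsion element. Take $b$ to be the order of the torsion subgroup of $H^{k+1}(X,A;\mathbb Z)$. Then $b\,o_b=0$. Since $Z$ is the pullback of $P_1$, the composite $X\to P_b\to P_1$ lifts to $Z$ relative to $A$. This is a contradiction. ∎

*Proof of Theorem 1.* One direction is Property 1. For the other, Lemmas 7 and 8 give a frame and a prime to which Lemma 5(b) applies. So $\Lambda_{\mathbb F_p}=0$, and Lemma 3 gives a certificate. ∎

**Corollary 1.** For all $m$ and $n$, if $F$ has a robust solution $x$ with $G(x)<0$, then the system has a certificate over some $\mathbb F_p$. In particular, every function in $\mathcal F_{Rob}$ has one.

*Proof.* Take a box that is a neighborhood of $x$ in $B$ and on which $G<0$. Perturbations of $F$ on this box extend to $B$, so $F=0$ is robustly satisfiable on it. Apply Theorem 1 to the equations on this box. ∎

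### 5.4 Limits of completeness

*Proof of Theorem 3.* (a) We first find a polynomial map $F$ whose only zero is the origin, and whose restriction to a sphere around the origin has order $p$ in $\pi_{m-1}(S)$.

For $p=2$, append the equation $x_5=0$ to Example 1. This gives the suspended Hopf map, which generates $\pi_4(S^3)=\mathbb Z/2$.

For odd $p$, the group $\pi_{2p}(S^3)$ has an element of order $p$ [16], and it embeds into $\pi_{2p+1}(S^4)$. Precompose a representative of the image with the map $S^{2p+1}\to\mathbb{RP}^{2p+1}\to S^{2p+1}$, which has degree $2$. The result is an even map whose class still has order $p$. Approximate it by an even polynomial map with rational coefficients. Multiplying the monomials by powers of $\sum_ix_i^2$ makes this map homogeneous, and yields the required $F:\mathbb R^{2p+2}\to\mathbb R^5$.

Let $B=[-1,1]^m$. The localization $\theta:S\to S[1/p]$ kills the class of $F$, so $\theta\circ F$ is null-homotopic on $B\setminus\{0\}$. Every frame has $A\subseteq B\setminus\{0\}$, and hence $\theta\circ F|_A$ extends to $X$. The map $\theta$ is an isomorphism on homology over $\mathbb Q$ and over $\mathbb F_{p'}$. By Lemmas 5(a) and 4, no reformulation over these fields, and hence none over $\mathbb Z$, has non-zero degree.

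On the other hand, $F|_{\partial B}$ is not null-homotopic in $S$, so the system is robustly satisfiable. By Theorem 1 it has a certificate modulo some prime, which can only be $p$.

(b) Franek and Krčál [5] prove the following for every odd $n\ge3$. No algorithm, given a bounded PL system with $n$ equations and some inequalities, always selects a correct statement among "the robustness is positive" and "the robustness is less than $1$". Here the robustness is the largest size of perturbation that preserves satisfiability.

Suppose that every robustly satisfiable system of this kind had a certificate. Search in parallel for a certificate and for an unsatisfiable PL perturbation of size at most $1/2$. The first search succeeds if the system is robustly satisfiable. The second succeeds otherwise, because unsatisfiability is an open condition and is decidable for PL systems. Either outcome justifies one of the two statements, a contradiction. ∎

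### 5.5 Variable instantiation vs. equation adding

*Proof of Theorem 4.* On $[-1,1]^3$, let
$$h=x_1x_2+x_2x_3+x_3x_1,\qquad F=(h\,x_2,\ h\,x_3).$$
The zero set of $F$ is the cone $h=0$, since that cone contains the line $x_2=x_3=0$.

Add the equation $L=x_1+x_2+x_3=0$. On this plane, $h=-(x_2^2+x_2x_3+x_3^2)$ is negative away from the origin. Use $(x_2,x_3,L)$ as coordinates. Scale the argument $L$ of $F$ to zero, and then deform the factor $h$ linearly to $-1$. This deforms $(F,L)$ into $(-x_2,-x_3,L)$, with the origin as the only zero throughout. So the origin is an isolated zero of degree $\pm1$. It is therefore a robust solution, and $F\in\mathcal F_{RobLEq}$.

Now fix any one variable to any real value $c$, and call the other two $u$ and $v$. On this whole plane, $h=(u+c)(v+c)-c^2$. So the zero set of $F$ is a hyperbola or a pair of lines, and every component of its complement is simply connected.

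View $F$ as complex-valued, with modulus $\|F\|$. It has a continuous argument on the complement of its zero set. Given $\delta>0$, extend this argument from the closed set $\{\|F\|\ge\delta\}$ to a continuous real function $\vartheta$ on the plane. Then $\max(\|F\|,\delta)\,e^{i\vartheta}$ has no zero and is within $2\delta$ of $F$. Hence no instantiation has a robust solution, and $F\notin\mathcal F_{RobI}$. ∎

### 5.6 Termination

Let $F$ and $G$ be interval computable. Enumerate all primes, all data as in Definition 2, and all subdivision depths, and run the checker on each. In parallel, try to refute the system by interval arithmetic on finer and finer grids.

This procedure never gives a wrong answer, and by compactness it terminates on all unsatisfiable bounded systems. It also terminates on all robustly satisfiable systems covered by Theorem 1 or Corollary 1. For these systems, it thus does without the hypothesis $F\in\mathcal F_{RobI}$ of the termination theorem in [10].

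## 6 Related Work

The certificate that we generalize, the classes $\mathcal F_{Rob}$, $\mathcal F_{RobI}$ and $\mathcal F_{RobLEq}$, and the conjecture refuted by Theorem 4 are due to Lipparini and Ratschan [10]. Their checker uses the degree algorithm of Franek and Ratschan [7]. Franek, Ratschan and Zgliczyński [8] showed that the degree test suffices for robust systems with at least as many equations as variables. They also showed that no procedure based only on interval evaluation handles all robust systems with inequalities.

Franek and Krčál [5] reduced robust satisfiability to the extension problem for maps into spheres. They obtained decidability for $m\le2n-3$ and, using Vokřínek's algorithm [19], for even $n$. Theorem 3(b) is a direct consequence of their undecidability theorem. The second half of Lemma 8 rests on the same finiteness phenomenon as [19]. Franek, Krčál and Wagner [6] implemented the first two obstructions to extendability.

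For equations on a box, extendability is the same as being null-homotopic, which is decidable by a theorem of Filakovský and Vokřínek [4]. So the mere existence of a terminating procedure can also be derived from these algorithms. What Theorem 1 adds is that, in all these cases, a single degree computation verifies the answer.

Our tools come from algebraic topology. Example 1 is Hopf's description of his invariant as a linking number, rewritten as a square system. The cosimplicial space in Lemma 3 is a variant of Anderson's model for mapping spaces [1], and the algebra $\Lambda$ is a relative form of higher Hochschild homology [14]. Lemma 5 belongs to the $p$-adic homotopy theory of Mandell [13] and Lurie [11]. Lemma 6 is close to Haefliger's rational model for spaces of sections [9].

The closest topological result known to us is due to Podkorytov [15]. He proved that homotopy classes of maps from a finite complex to a nilpotent space of finite type are separated by invariants that depend linearly on a finite Cartesian power of the map. His invariants are abstract homomorphisms. Lemmas 3 and 4 produce finite polyhedral objects that can be checked by the degree test, and they apply to extension problems.

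## 7 Conclusions

We showed that the degree test suffices for all robustly satisfiable systems of equations on a box, provided that it is applied to several copies of the function and is taken modulo a suitable prime. The same holds with inequalities for every number of equations for which undecidability does not forbid it. For bounded systems with at least two equations, we determined exactly what each prime field can certify, under any square reformulation.

The certificates of Lemma 3 can be very large, while Example 1 shows that small ones exist in cases of interest. It remains open how many evaluation points are needed in terms of $m$, $n$ and $p$, and how to guide the search for a certificate by a numerical approximation of a solution.
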